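# Constrained Submodular Maximization with Prices: A Short Proof of the FANTOM Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

How much analysis does it take to maximize a non-negative, possibly non-monotone, submodular function under a $p$-system and $l$ knapsacks? Mirzasoleiman, Badanidiyuru and Karbasi obtained the ratio $(1+\epsilon)(p+1)(2p+2l+1)/p$ with $O(nrp\log(n)/\epsilon)$ oracle queries, where $n$ is the number of elements and $r$ is the largest size of a feasible set. We prove this guarantee from the definitions, in about a page. Our algorithm is deterministic. It charges every element a price and grows $p+1$ disjoint sets greedily by gain minus price. It never checks a budget and calls no unconstrained maximizer. The analysis rests on a one-line cost bound and one counting argument. The same two lemmas prove the guarantee for their algorithm, FANTOM, after one correction to its pseudocode. An example shows that the printed version needs a correction.

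## 1. Introduction

A summary of a large dataset should be representative without being redundant. It must also respect limits on categories, time or money. Such tasks lead to the problem

$$\max_{S\subseteq E} f(S)\quad\text{s.t.}\quad S\in\mathcal I,\quad c_k(S)\le 1\ \ (1\le k\le l), \tag{1}$$

where $f$ is non-negative and submodular, $(E,\mathcal I)$ is a $p$-system, and each $c_k$ is a non-negative additive cost. The main theorem of Mirzasoleiman et al. [2016, Theorem 5.3] approximates (1) within a factor $(1+\epsilon)\alpha$ using $O(nrp\log(n)/\epsilon)$ queries, where

$$\alpha=\frac{p+1}{p}\,(2p+2l+1).$$

The existing analyses of this problem filter elements by density. They prove one bound for runs that hit a budget and another for runs that do not, and then locate a threshold that balances the two. We give a proof with a single bound. It has two ingredients.

- **A price tied to a target.** To beat a value $v$, we charge each element $2v$ times its total cost and stop as soon as some set is worth more than $v$. Up to and including that step, no budget can be exceeded.
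- **One count.** A set can miss an optimal element because the element is too expensive, is blocked by the $p$-system, or was taken by another set. The price pays for the first kind. Counting the elements above a given profit level handles the other two at once.

If the target is not beaten, the optimum is at most $\alpha v$. It therefore suffices to raise the target until it is not beaten.

Sections 4.1 and 4.2 contain the whole proof and use no outside result. Section 4.3 applies the same lemmas to FANTOM itself.

## 2. Related Work

**Repeated greedy:** Gupta et al. [2010] treat non-monotone objectives on a $p$-system by building disjoint greedy sets one after another and running an unconstrained maximizer inside each. Badanidiyuru and Vondrák [2014] treat knapsacks, for monotone objectives, with a density threshold. FANTOM combines these two methods.

**Simultaneous greedy:** Growing disjoint sets together removes the unconstrained maximizer. This idea is due to Kuhnle [2019], Han et al. [2020] and Feldman et al. [2023], and we use their selection scheme. The closest work is that of Feldman et al., who solve (1) with ratio $(1+\epsilon)(p+2l)+O(\sqrt{p+l})$ and a nearly linear number of queries. These bounds are asymptotically stronger than FANTOM's. Their analysis maintains a subset of the optimum for every iteration and every solution, and adds the knapsacks in a further layer. Han et al. [2021] analyze the case without knapsacks by splitting the optimum into classes and constructing $p$-to-one maps into the solutions. Our proof needs neither construction. Table 1 compares the treatments of (1).

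| | Disjoint sets | Knapsacks | Threshold |
|---|---|---|---|
| Mirzasoleiman et al. [2016] | sequential, with an unconstrained maximizer | density filter, two bounds | grid search |
| Feldman et al. [2023] | simultaneous | density filter, two bounds | binary search |
| Sections 4.1–4.2 | simultaneous | price, one bound | set by the best value so far |

*Table 1. Ingredients of three proofs for problem (1).*

**Other ideas we use:** Comparing a greedy set with the optimum level by level is classical for linear objectives [Jenkyns, 1976; Korte and Hausmann, 1978]. For one set and no costs, Lemma 4.2 is the greedy bound of Fisher et al. [1978]. Inequality (4) below is a special case of the sampling lemma of Buchbinder et al. [2014]. Nikolakaki et al. [2021] run greedy on gain minus scaled cost, for a problem without budgets. Badanidiyuru et al. [2020] use a gain-minus-cost score and a target value in a local search for monotone objectives on matchoids with knapsacks. Our contribution is the shorter argument that results from fixing the price at twice the target and counting against all the sets at once.

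## 3. Problem Statement

Let $|E|=n\ge2$ and $0<\epsilon\le1$. Write $S+e=S\cup\{e\}$ and $f(e\mid S)=f(S+e)-f(S)$. The function $f:2^E\to\mathbb R_{\ge0}$ is *submodular* if $f(e\mid S)\ge f(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. By telescoping, for any $X$ and any pairwise disjoint $Y_1,\dots,Y_m$,

$$f(X\cup Y_1\cup\dots\cup Y_m)-f(X)\le\sum_{j=1}^m\big(f(X\cup Y_j)-f(X)\big). \tag{2}$$

Taking $X=\emptyset$ shows that $f$ is subadditive on disjoint sets.

Let $\mathcal I$ be a non-empty family of *independent* sets, closed under taking subsets, and let $p$ be a positive integer. The family is a *$p$-system* if, within every $X\subseteq E$, the sizes of any two maximal independent subsets differ by a factor of at most $p$. This is the standard definition. The wording in Mirzasoleiman et al. [2016] omits "within every $X$". That clause is needed, since otherwise any subset-closed family could be padded with worthless elements into a 1-system.

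A set is *feasible* if it satisfies the constraints in (1). Let $r$ be the largest size of a feasible set, and let $O$ be an optimal one. Put $c=c_1+\dots+c_l$. Then $c(O)\le l$, and every independent set $S$ with $c(S)\le1$ is feasible. As in the original guarantee, we measure running time by the number of value and independence queries.

We discard all elements that are infeasible on their own and put $M=\max_e f(\{e\})$. If $f(\emptyset)\ge M$, no gain is ever positive and $\emptyset$ is optimal. We therefore assume $f(\emptyset)<M$. In particular $M>0$, and $f(O)\le rM$ by subadditivity.

## 4. Our Algorithm: PricedGreedy

We proceed in three parts. The first gives a routine that either beats a target or certifies that the optimum is not much larger. The second repeats this routine and proves the main theorem. The third returns to FANTOM.

### 4.1. Greedy with Prices (GP)

Fix a *target* $v\ge M$. A *run* grows disjoint independent sets $S_1,\dots,S_m$ from $\emptyset$, one insertion at a time. At any moment, a pair $(e,i)$ is *open* if $e$ lies in none of the sets and $S_i+e\in\mathcal I$. The *gain* of a pair is $f(e\mid S_i)$, and its *profit* is

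$$f(e\mid S_i)-2v\,c(e).$$

**Algorithm 1** GP: Greedy with prices

**input** A target $v\ge M$.

1. Set $S_1,\dots,S_{p+1}\leftarrow\emptyset$.
2. While some open pair has positive profit:
   - choose an open pair $(e,i)$ of largest profit and set $S_i\leftarrow S_i+e$;
   - if $f(S_i)>v$, return $S_i$.
3. Report failure.

GP never looks at the budgets. The first lemma explains why it does not have to.

**Lemma 4.1.** *Suppose $S+e$ is built from $\emptyset$ by insertions of non-negative profit, with $e$ last. If $f(S)\le v$, then $c(S+e)\le1$.*

*Proof.* Summing the profits and using subadditivity,
$$2v\,c(S+e)\le f(S+e)-f(\emptyset)\le f(S)+f(\{e\})\le 2v.\qquad\square$$

Call a run *greedy* if it has the following two properties, as every failed run of GP does.

- (G1) The gain of each insertion is non-negative and is at least the profit of every pair open at that moment.
- (G2) At the end, no open pair has positive profit.

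**Lemma 4.2.** *At the end of a greedy run, for every $C\in\mathcal I$ and every $i$,*

$$f(C\cup S_i)\le p\,f(S_i)+\sum_{j=1}^m f(S_j)+2v\,c(C).$$

*Proof.* For $o\in C\setminus S_i$, let $w(o)=\max\{0,\ f(o\mid S_i)-2v\,c(o)\}$. By (2),

$$f(C\cup S_i)\le f(S_i)+\sum_{o\in C\setminus S_i}w(o)+2v\,c(C). \tag{3}$$

For $t\ge0$, let $N_j(t)$ be the number of insertions into $S_j$ whose gain exceeds $t$. The gains are non-negative and telescope, so $\int_0^\infty N_j(t)\,dt=f(S_j)-f(\emptyset)\le f(S_j)$.

Fix $t\ge0$. Let $A_1,\dots,A_m$ be the sets at the first moment when no open pair has profit above $t$. This moment exists by (G2). All earlier insertions had gain above $t$ by (G1), so $|A_j|\le N_j(t)$.

Suppose $w(o)>t$. By submodularity, $(o,i)$ has profit above $t$ at that moment, so it is not open. Hence $o$ lies in some $A_j$ with $j\ne i$, or in
$$B=\{o\in C: A_i+o\notin\mathcal I\}.$$
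The set $B$ is independent, and $A_i$ is a maximal independent subset of $A_i\cup B$. Thus $|B|\le p|A_i|$, and

$$\big|\{o\in C\setminus S_i:w(o)>t\}\big|\le p\,N_i(t)+\sum_{j\ne i}N_j(t).$$

Integrating over $t\ge0$ gives $\sum_o w(o)\le p\,f(S_i)+\sum_{j\ne i}f(S_j)$. Substitute this into (3). $\square$

**Theorem 4.3.** *For every $v\ge M$, GP makes $O(nrp)$ queries. If it returns a set, that set is feasible and has value above $v$. If it fails, then $f(O)\le\alpha v$.*

*Proof.* Before each insertion, all sets have value at most $v$. By Lemma 4.1, every set that GP builds is therefore feasible, and there are at most $(p+1)r$ insertions. We store the oracle answers for all pairs. An insertion into $S_i$ changes only the answers with index $i$, so it costs $O(n)$ queries.

Suppose GP fails. Then all $p+1$ sets have value at most $v$, and Lemma 4.2 gives
$$f(O\cup S_i)\le\big(p+(p+1)+2l\big)v\qquad\text{for every }i.$$
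For any $m$ disjoint sets, (2) with $X=O$ and the non-negativity of $f$ give

$$(m-1)f(O)\le\sum_{i=1}^m f(O\cup S_i). \tag{4}$$

With $m=p+1$, we obtain $p\,f(O)\le(p+1)(2p+2l+1)\,v$. $\square$

### 4.2. PricedGreedy

**Algorithm 2** PricedGreedy

1. Let $T$ be a singleton of value $M$.
2. While GP with target $(1+\epsilon)f(T)$ returns a set, replace $T$ by that set.
3. Return $T$.

**Theorem 4.4.** *For every non-negative submodular function, $p$-system and $l\ge0$ knapsacks, PricedGreedy deterministically returns a feasible set $T$ with*
$$f(O)\le(1+\epsilon)\,\frac{(p+1)(2p+2l+1)}{p}\,f(T),$$
*using $O(nrp\log(n)/\epsilon)$ queries.*

*Proof.* The value $f(T)$ starts at $M$ and never exceeds $rM$. Each successful call multiplies it by more than $1+\epsilon$. So there are at most $1+\log_{1+\epsilon}r=O(\log(n)/\epsilon)$ calls. The last call fails, and Theorem 4.3 gives both bounds. $\square$

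Without knapsacks, a single run suffices. This recovers the guarantee in Proposition 5.4 of Mirzasoleiman et al. [2016].

**Proposition 4.5.** *For $l=0$, running GP without the test $f(S_i)>v$ and returning the best $S_i$ gives the ratio $(p+1)(2p+1)/p$ with $O(nrp)$ queries.*

*Proof.* Here $c=0$, so the run is greedy and does not depend on $v$. Lemma 4.2 gives $f(O\cup S_i)\le(2p+1)\max_j f(S_j)$. Apply (4), and count queries as before. $\square$

### 4.3. FANTOM

The guarantee is now proved. For completeness, we also derive it for the original algorithm.

FANTOM puts $\gamma=2pM/((p+1)(2p+1))$ and tries each threshold $\rho$ in the grid $\gamma,(1+\epsilon)\gamma,(1+\epsilon)^2\gamma,\dots,\gamma n$. For each $\rho$ and for $i=1,\dots,p+1$ in turn, it takes two steps.

1. It builds $S_i$ inside $E_i=E\setminus(S_1\cup\dots\cup S_{i-1})$. It repeatedly adds an element of largest gain among those that keep $S_i$ feasible and satisfy $f(e\mid S_i)\ge\rho\,c(e)$.
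2. It computes $S_i'\subseteq S_i$ with $\mathbb E f(S_i')\ge\frac12\max_{X\subseteq S_i}f(X)$.

The output is the best of all the sets $S_i$, all the sets $S_i'$, and all singletons. Step 2 is FANTOM's unconstrained maximizer. It can be carried out with $O(|S_i|)$ queries by a randomized algorithm [Buchbinder et al., 2015], or with $O(|S_i|^2)$ queries by a deterministic one [Buchbinder and Feldman, 2018].

This description makes one correction. The printed pseudocode replaces $S_i$ by the best singleton whenever the singleton is better, and then deletes that singleton from the ground set. We always delete the greedy set and keep the singleton only as a candidate output. The example after the proof shows why.

**Theorem 4.6.** *With this correction, FANTOM has ratio $(1+\epsilon)\alpha$ and makes $O(nrp\log(n)/\epsilon)$ queries. The ratio holds in expectation if step 2 is randomized.*

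*Proof.* There are $O(\log(n)/\epsilon)$ thresholds, and each uses $O(p(nr+r^2))=O(nrp)$ queries.

Let $V$ be the expected value of the output. The sets $S_i$ are not random. So $V\ge M$, every $S_i$ has value at most $V$, and every subset of an $S_i$ has value at most $2V$.

If $2V>\gamma n$, then $f(O)\le nM<\alpha V$ and we are done. Otherwise $\gamma\le 2V\le\gamma n$, so the grid contains some $\rho=2v$ with $V\le v\le(1+\epsilon)V$. Consider the sets built for this $\rho$.

Their gains are non-negative, so all intermediate sets have value at most $v$. By Lemma 4.1, the budgets never exclude an element of non-negative profit. The construction of each $S_i$ is therefore a greedy run on $E_i$ with $m=1$, and Lemma 4.2 gives
$$f\big((O\cap E_i)\cup S_i\big)\le(p+1+2l)v.$$
The rest of $O$ consists of the sets $O\cap S_j$ with $j<i$, each of value at most $2v$. By subadditivity,
$$f(O\cup S_i)\le\big(p+1+2l+2(i-1)\big)v.$$
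The average of $2(i-1)$ over $i=1,\dots,p+1$ is $p$. Hence (4) gives $f(O)\le\alpha v\le(1+\epsilon)\alpha V$. $\square$

The final splitting of $O$ among the earlier sets is the repeated-greedy argument of Gupta et al. [2010], as sharpened by Mirzasoleiman et al. [2016]. Choosing $\rho$ from the value of the output is what removes the case of a violated budget.

**Bad example for the printed pseudocode.** Let $E=Z\cup\{a\}\cup D$, where $|Z|=2$ and $|D|=n-3$. Take $\mathcal I=2^E$ and $p=l=1$. Elements of $Z$ cost $1$, and all others cost $1/n$. Define

$$f(S)=3|S\cap Z|+\begin{cases}2&\text{if }a\in S,\\ |S\cap D|&\text{if }a\notin S.\end{cases}$$

This function is non-negative and submodular, with $M=3$ and $\gamma=1$. All thresholds therefore lie in $[1,n]$.

If $\rho\le3$, greedy takes an element of $Z$ and exhausts the budget. If $\rho>3$, it takes $a$, after which no element passes the density test. The printed version then replaces $\{a\}$ by an element of $Z$, because $3>2$. In either case, each of the two iterations returns and deletes an element of $Z$, and $a$ is never deleted. The output has value $3$, while $D$ is feasible and has value $n-3$. The ratio is thus unbounded.

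## 5. Conclusion

The FANTOM guarantee follows from pricing cost at twice a target value and counting missed elements one profit level at a time. The proof also explains each part of the ratio. In the factor $1+p+p+2l$, the terms pay for the set itself, the blocked elements, the $p$ competing sets, and the price of the optimum. The remaining factor $(p+1)/p$ is the loss due to non-monotonicity.
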